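\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CM}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ghat}{\widehat{G}_{n,\sigma}}
\newcommand{\smin}{\underline{\sigma}}
\renewcommand{\phi}{\varphi}

\title{Almost Every Sub-Gaussian Density Has a Finite, Root-$n$ Estimable Latent Structure Above Its Tail Scale}
\author{Claude}
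\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiscale representation of a density on $\R^d$ assigns to each bandwidth $\sigma$ the mixing measure $G_\sigma$ of its best approximation, in likelihood, by a Gaussian location mixture. It is meant to expose discrete structure, yet for $d\ge2$ its support can contain curves and surfaces. We show that this is exceptional. Take any sub-Gaussian density and reweight it by the exponential of a Mat\'ern field of arbitrarily small positive variance. With probability one, $G_\sigma$ has finite support simultaneously for all $\sigma$ above the tail scale $\sigma_*$ of the density, which is zero when the density has compact support. Below $\sigma_*$ the support is never finite. Above $\sigma_*$ the atoms never merge or split: they appear and vanish one at a time, with zero weight, at isolated critical scales. For such densities, and above any fixed noncritical scale exceeding $\sigma_*$, the unpenalized nonparametric maximum likelihood estimator eventually reproduces this pattern exactly. It converges at rate $n^{-1/2}$ uniformly over that range of scales, with constants that depend on the density. The main tool is a transversality estimate for very ill-conditioned analytic systems.
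\end{abstract}

\section{Introduction}

A clustering method reports finitely many groups whether or not the population was assembled from finitely many pieces. Mixture models justify such a report by assumption, and the assumption is seldom exactly true. \citet{AY} proposed a way to do without it. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. To a density $p_0$ on $\R^d$ they attach the mixing measures
\begin{equation}\label{eq:proj}
G_\sigma=\operatorname*{arg\,max}_{G}\int\log(\phi_\sigma*G)(y)\,p_0(y)\,dy,\qquad\sigma>0,
\end{equation}
and call this family its \emph{multiscale representation}. The latent classes at scale $\sigma$ are the connected components of $\supp G_\sigma$. They are estimated by smoothing, thresholding and clustering the atoms of the nonparametric maximum likelihood estimator (NPMLE) $\Ghat$ of \citet{KW}.

The proposal raises a basic question. Does a density that obeys no model actually have \emph{discrete} latent structure in this sense, and can the discrete features be read off from a sample? There are reasons for doubt. For the uniform density on a disc and small $\sigma$, the support of $G_\sigma$ contains circles. Moreover, estimating a mixing measure is a deconvolution problem, with logarithmic worst-case rates \citep{DM}.

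We answer both parts of the question affirmatively for almost every sub-Gaussian density, in every dimension and at all scales above a sharp threshold set by the tails. We also determine how the representation changes with the scale.

\subsection{Overview}

The coarsest scales already show what to expect. Let $Y\sim p_0$ have mean $\bar y$. The optimality conditions for \eqref{eq:proj} say that $G_\sigma=\delta_{\bar y}$ exactly when
\begin{equation}\label{eq:subg}
\mathbb E\,e^{t\cdot(Y-\bar y)}\le e^{\sigma^2|t|^2/2}\qquad\text{for all }t\in\R^d .
\end{equation}
Suppose that $Y$ is bounded, and lower $\sigma$ until \eqref{eq:subg} is about to fail. For the atom to split, the failure must begin at $t=0$. This requires a third central moment to vanish, which is a coincidence. Ordinarily the failure begins at some $t\ne0$, and a second atom grows from weight zero at the separate location $\bar y+\sigma^2t$.

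We prove that, for almost every density, all changes above the tail scale are of this second kind. Plotted against $\sigma$, the atoms trace out disjoint arcs. Each arc lies over an interval of scales, the lifetime of that latent class. We call this collection of intervals the \emph{barcode} of the density. The NPMLE recovers the barcode without thresholding or merging any atoms.

\subsection{Main Ingredients}

The support of $G_\sigma$ lies in the set $S_\sigma$ where an analytic function $D_\sigma$ attains its maximum. The main difficulty is to show that $S_\sigma$ is finite. A generic function has isolated maxima, but $D_\sigma$ is not generic: it is built from the unknown $G_\sigma$, which adjusts itself to make $D_\sigma$ constant on its support. A curve of maxima imposes infinitely many equations, and a measure on that curve supplies infinitely many unknowns.

We compare these two infinities at a finite resolution. Suppose that $S_\sigma$ has dimension $m\ge1$. On a cube of side comparable to $L$, the measure $G_\sigma$ can be replaced by $O(L^m)$ atoms with relative error $e^{-L}$. On the other hand, the Taylor expansion of $D_\sigma$ to order $N$ at a smooth point of $S_\sigma$ satisfies a number of equations that exceeds, by order $N^m$, the number of parameters describing $S_\sigma$ there. For $N\approx L^{3/2}$ the system is heavily overdetermined.

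A covering argument does not finish the proof, because our bound on the condition number of this system is $N^{O(N)}$, which swamps the accuracy $e^{-L}$. We show instead that the perturbations for which the system is solvable lie close to an algebraic hypersurface whose degree is only \emph{polynomial} in $L$. The Gaussian measure of a tube around a hypersurface is controlled by its degree, whatever the conditioning.

\subsection{Summary of Results and Contributions}

Let $p_0$ be sub-Gaussian with tail scale $\sigma_*$, defined in \eqref{eq:tail}. ``Almost every'' refers to a random reweighting of $p_0$ (Definition~\ref{def:field}).

On the population side, for almost every density the support of $G_\sigma$ is finite for all $\sigma>\sigma_*$ (Theorem~\ref{thm:finite}), and its atoms trace out disjoint arcs (Theorems~\ref{thm:regular} and~\ref{thm:path}). The threshold is sharp (Proposition~\ref{prop:kkt}). The number of atoms can increase with $\sigma$, stably and even on the line (Proposition~\ref{prop:nonmono}).

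On the statistical side, fix such a density and a noncritical scale $\smin>\sigma_*$. Over $[\smin,\infty)$ the NPMLE eventually has the same arcs as the population, and its Wasserstein error is $O_\Prob(n^{-1/2})$ uniformly in $\sigma$. The critical scales obey a central limit theorem, as do the atoms and weights at noncritical scales (Theorem~\ref{thm:est}). For \emph{every} sub-Gaussian density, a randomly reweighted NPMLE has the same properties relative to a slightly perturbed target (Corollary~\ref{cor:every}).

\subsection{Related Work}

\citet{AY} establish consistency of $\Ghat$ and of their component estimators at a fixed scale, with centers in a compact set and without a rate in $n$. They also observe numerically that the NPMLE need not evolve monotonically in $\sigma$. When the components are Gaussian convolutions of measures on separated intervals, learning them takes super-polynomially many samples in the worst case \citep{TA}.

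Problem \eqref{eq:proj} also defines the optimal reproduction distribution in squared-error rate--distortion theory. On the line, its discreteness follows from the fact that a nonzero analytic function has isolated zeros \citep{Fix,Rose}. For $d\ge2$ that argument shows only that the support is Lebesgue null. \citet{Rose} distinguished ``split'' from ``mass growing'' transitions, and splitting is the basis of deterministic annealing \citep{RGF}. Bifurcations for finite alphabets are studied by \citet{Agmon}, and the first transition under Bregman losses in \citet{First}. We show that, above the tail scale, splitting never occurs on the optimal path of a typical source.

Much is now known about the NPMLE of a finite sample at a fixed bandwidth. After \citet{Lindsay}, \citet{PW} bounded its number of atoms by $O(\log n)$ for sub-Gaussian data on the line. Finite support in all dimensions is due to Wang; see \citet{AR} for an account and an extension, and \citet{Wang} for almost sure uniqueness. For correctly specified mixtures with centers in a cube, \citet{HSW} obtain $O_\Prob((\log n/\log\log n)^d)$ atoms, and $O_\Prob(1)$ atoms if the true mixture is finite. \citet{Jiang} obtains polylogarithmic sparsity by giving the observations independent random weights. Closest to our regularity theorem, \citet{PS} on the line and \citet{GM} in $\R^d$ prove nondegeneracy for almost every sample that is large relative to the number of atoms. Such results do not pass to the population limit, as the disc shows.

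Several of our tools are standard. The passage from a nondegenerate certificate to stability of the support follows the pattern of \citet{DP} and \citet{PS}. Reduction to few atoms by moment matching is used in \citet{GV}. That non-isolated critical points have infinite codimension goes back to \citet{Toug}, and quantitative transversality through polynomial approximation is due to Yomdin \citep[see][]{YC}. The new step is to exclude non-isolated maxima when the function itself depends on an unknown measure carried by those maxima.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $W_1$ for the Wasserstein distance, and $[t^\iota]f$ for the coefficient of $t^\iota$ in a power series $f$. Complex neighbourhoods of cubes are taken in the maximum norm, and the dot product is extended bilinearly. Constants $c,C>0$ may change from line to line.

Section~\ref{sec:back} fixes the setting. Sections~\ref{sec:struct} and~\ref{sec:est} state the structural and the statistical results. The appendices contain the proofs.

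\section{Background}\label{sec:back}

\paragraph{Assumptions on $p_0$.}
The \emph{tail scale} of a probability measure $P$, or of its density, is
\begin{equation}\label{eq:tail}
\sigma_*=\inf\Big\{\tau>0:\int e^{|y|^2/(2\tau^2)}\,dP(y)<\infty\Big\}.
\end{equation}
We call $P$ \emph{sub-Gaussian} if $\sigma_*<\infty$. Compactly supported densities have $\sigma_*=0$, and $\phi_\tau*G$ has $\sigma_*=\tau$ when $G$ has compact support. We require neither smoothness nor positivity of $p_0$.

\subsection{The Projection and Its Certificate}

For a probability measure $P$ we maximize $\int\log(\phi_\sigma*G)\,dP$ over all probability measures $G$ on $\R^d$. Taking for $P$ the empirical measure of $Y_1,\dots,Y_n$ gives $\Ghat$. For nonzero finite measures $P$ and $G$, define the \emph{certificate}
\begin{equation}\label{eq:D}
D(\theta)=\int\frac{\phi_\sigma(y-\theta)}{(\phi_\sigma*G)(y)}\,dP(y).
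\end{equation}
It is unchanged if $P$ and $G$ are multiplied by the same constant. When $G=G_\sigma$ we write $D_\sigma$, and we call $S_\sigma=\{D_\sigma=1\}$ the \emph{contact set}. Parts (a) and (b) below are standard \citep{Lindsay,AY}.

\begin{proposition}\label{prop:kkt}
Let $P$ be a probability measure with finite second moment.
\begin{enumerate}
\item[(a)] A nonzero finite measure $G$ is a maximizer if and only if $D\le1$ everywhere and $D=1$ $G$-almost everywhere. Any other maximizer $G'$ is then carried by $\{D=1\}$, and $\phi_\sigma*G'=\phi_\sigma*G$ $P$-almost everywhere.
\item[(b)] If $P$ has a density, there is a unique maximizer $G_\sigma$.
\item[(c)] If $P$ has a density and $\sigma>\sigma_*$, then $D_\sigma$ is real analytic and tends to zero at infinity. Thus $S_\sigma$ is a compact analytic set containing $\supp G_\sigma$. If instead $\sigma<\sigma_*$, then $\supp G_\sigma$ is unbounded.
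\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:kkt}.\end{proof}

\begin{remark}
\citet{AY} restrict the centers to a compact set $\Theta$. Our results over $[\smin,\infty)$ apply to their version whenever $\Theta$ contains a large enough ball, since all the atoms in Theorem~\ref{thm:est} eventually lie in one bounded set. For compactly supported $p_0$ it suffices that $\Theta$ contain the convex hull of the support, because $\nabla D(\theta)=0$ makes $\theta$ a weighted mean of points of the support.
\end{remark}

\subsection{Almost Every Density}

Let $\X$ be the separable Banach space of continuous functions on $\R^d$ with $f(y)=o(|y|)$ at infinity, normed by $\|f\|_\X=\sup_y|f(y)|/(1+|y|)$. For $f\in\X$ put
\[
p_f=\frac{e^fp_0}{\int e^fp_0}.
\]
This density has the same support and the same tail scale as $p_0$.

\begin{definition}\label{def:field}
A centered Gaussian random element $\xi$ of $\X$ is \emph{admissible} if its Cameron--Martin space $\CM$ contains $C_c^\infty(\R^d)$, and there are an integer $s$ and a constant $C$ such that $\|h\|_\CM\le C\|h\|_{W^{s,2}}$ for all $h\in C_c^\infty(\R^d)$. A property holds for \emph{almost every} sub-Gaussian density if, for every sub-Gaussian $p_0$ and every admissible $\xi$, it holds for $p_\xi$ with probability one.
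\end{definition}

Mat\'ern fields of any smoothness and any positive variance are admissible: their Cameron--Martin spaces are Sobolev spaces, and their paths grow like $O(\sqrt{\log|y|})$. We use two general facts about Gaussian measures \citep{Bog}. First, $\|h\|_\X\le C\|h\|_\CM$. Second, for each finite-dimensional subspace $V\subset\CM$ we can write
\begin{equation}\label{eq:split}
\xi=X+\xi',\qquad X\text{ standard Gaussian in }(V,\|\cdot\|_\CM),\quad \xi'\text{ independent of }X.
\end{equation}

\section{The Multiscale Representation of a Typical Density}\label{sec:struct}

\subsection{Finiteness}

Our central result is the following.

\begin{theorem}\label{thm:finite}
Let $d\ge1$, let $p_0$ be a sub-Gaussian density on $\R^d$, and let $\xi$ be admissible. With probability one, the contact set $S_\sigma$ of $p_\xi$ is finite for every $\sigma>\sigma_*$. In particular, $G_\sigma$ has finite support for every $\sigma>\sigma_*$.
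\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

One null set serves all scales. By Proposition~\ref{prop:kkt}(c), the range of scales cannot be extended below $\sigma_*$. Nor can the exceptional set be removed when $d\ge2$. For the uniform density on a centered ball, uniqueness makes $G_\sigma$ rotation invariant, so its support contains a sphere as soon as \eqref{eq:subg} fails.

\subsection{How the Atoms Change with the Scale}

Let $z=(w_j,\theta_j)_{j\le J}$, where the $\theta_j$ are distinct and the $w_j\ge0$ are not all zero. Let $D$ be the certificate \eqref{eq:D} of $G_z=\sum_jw_j\delta_{\theta_j}$, and put
\begin{equation}\label{eq:Phi}
\Phi(z,\sigma;P)=\big(D(\theta_j)-1,\ \nabla D(\theta_j)\big)_{j\le J}\in\R^{(d+1)J}.
\end{equation}
Each derivative in $(z,\theta,\sigma)$ of the integrand in \eqref{eq:D} is bounded by $Ce^{C|y|}$, locally uniformly in the parameters. For sub-Gaussian $P$ the map $\Phi$ is therefore smooth, including where some weights vanish. If $S_\sigma=\{\theta_1,\dots,\theta_J\}$ and $w_j=G_\sigma(\{\theta_j\})$, then $\Phi=0$.

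\begin{definition}
A sub-Gaussian density is \emph{regular} if the following hold at every $\sigma>\sigma_*$.
\begin{enumerate}
\item[(R1)] $S_\sigma$ is finite, and $\nabla^2D_\sigma$ is negative definite at each of its points.
\item[(R2)] At most one point of $S_\sigma$ has weight zero.
\item[(R3)] If $\theta_J$ is such a point, the Jacobian of $\Phi$ with respect to $(w_1,\dots,w_{J-1},\theta_1,\dots,\theta_J,\sigma)$ is invertible.
\end{enumerate}
A scale at which some contact point has weight zero is \emph{critical}.
\end{definition}

\begin{theorem}\label{thm:regular}
Almost every sub-Gaussian density is regular.
\end{theorem}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

\begin{theorem}\label{thm:path}
For a regular density, the following hold on $(\sigma_*,\infty)$.
\begin{enumerate}
\item[(a)] For each $\smin>\sigma_*$ there are finitely many critical scales in $[\smin,\infty)$.
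\item[(b)] On an interval without critical scales, the number of atoms of $G_\sigma$ is constant, and their locations and weights are smooth in $\sigma$.
\item[(c)] At a critical scale $\sigma_0$, exactly one atom appears or disappears. On the side where it is present, its weight is $c|\sigma-\sigma_0|+O(|\sigma-\sigma_0|^2)$ with $c>0$. The other atoms continue through $\sigma_0$ with continuous locations and positive continuous weights. Near $\sigma_0$, all distances between atoms are bounded away from zero.
\end{enumerate}
Thus $\{(\sigma,\theta):\sigma>\sigma_*,\ \theta\in S_\sigma\}$ is a locally finite union of disjoint \emph{arcs}, each the graph of a continuous, piecewise smooth function over an interval of scales.
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\begin{remark}[No splitting]
At an atom $\theta_j$ we have $\nabla^2D_\sigma(\theta_j)=\sigma^{-4}(\Sigma_j-\sigma^2I_d)$, where $\Sigma_j$ is the covariance of the population weighted by the posterior probability of class $j$. Deterministic annealing splits a class when $\sigma^2$ falls to the largest eigenvalue of $\Sigma_j$ \citep{RGF,Rose}. By (R1), the optimal path of a regular density never meets this criterion above $\sigma_*$.
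\end{remark}

\begin{remark}\label{rem:baire}
Appendix~\ref{app:local} also shows that $\{f\in\X:p_f\text{ is regular}\}$ is a dense $G_\delta$. By Theorem~\ref{thm:regular}, every translate of its complement is null for the law of $\xi$. Regularity is therefore both Baire generic and prevalent in the sense of \citet{HSY}.
\end{remark}

On the line, the number of modes of a Gaussian kernel density estimate is monotone in the bandwidth \citep{Silv}. The number of latent classes has no such property.

\begin{proposition}\label{prop:nonmono}
For each $d\ge1$ there are a compactly supported density $p_0$ and scales $\sigma'<\sigma''$ such that, whenever $\|f\|_\X\le1$, the representation of $p_f$ consists of two atoms at $\sigma'$ and of three atoms at $\sigma''$. In particular, this happens for some regular densities.
\end{proposition}
\begin{proof}See Appendix~\ref{app:nonmono}.\end{proof}

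\section{Estimation of the Latent Structure}\label{sec:est}

For a regular density, the latent components defined by \citet{AY} are the Gaussians $\phi_\sigma(\cdot-\theta_j)$ with weights $w_j$. The next theorem shows that the raw atoms of the NPMLE estimate them. For probability measures $P$, write $\Phi(z,\sigma;P)=\int\psi(y;z,\sigma)\,dP(y)$, with the integrand $\psi$ read off from \eqref{eq:D} and \eqref{eq:Phi}.

\begin{theorem}\label{thm:est}
Let $Y_1,Y_2,\dots$ be i.i.d.\ from a regular density. Let $\smin>\sigma_*$ be noncritical, and let $\sigma_1>\dots>\sigma_M$ be the critical scales above it.
\begin{enumerate}
\item[(a)] Almost surely, the following holds for all large $n$. The NPMLE is unique for every $\sigma\ge\smin$. On $[\smin,\infty)$ it has the structure of Theorem~\ref{thm:path}, with exactly $M$ critical scales $\widehat\sigma_i$, and $\widehat\sigma_i\to\sigma_i$. Its arcs correspond one-to-one to the population arcs over this range, an endpoint at $\sigma_i$ corresponding to an endpoint at $\widehat\sigma_i$. In particular, $\Ghat$ and $G_\sigma$ have the same number of atoms unless $\sigma$ lies in the closed interval between $\sigma_i$ and $\widehat\sigma_i$ for some $i$.
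\item[(b)] $\sup_{\sigma\ge\smin}W_1(\Ghat,G_\sigma)=O_\Prob(n^{-1/2})$.
\item[(c)] At each noncritical $\sigma\ge\smin$, the suitably labelled weights and locations satisfy
\[
\sqrt n\,(\widehat z-z)\ \Rightarrow\ \mathcal N(0,A^{-1}BA^{-\top}),\qquad A=\partial_z\Phi,\quad B=\operatorname{Cov}\psi(Y_1;z,\sigma).
\]
Each $\sqrt n(\widehat\sigma_i-\sigma_i)$ has a centered normal limit. Its variance is the last diagonal entry of $A^{-1}BA^{-\top}$ at $\sigma_i$, where $A$ is now the Jacobian in \textup{(R3)}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

Part (b) covers any data-driven choice of scale in $[\smin,\infty)$. Its rate is exact, since the means of $\Ghat$ and $G_\sigma$ are the sample mean and the population mean.

If the density may be exceptional, the statistician can supply the perturbation.

\begin{corollary}\label{cor:every}
Let $Y_1,Y_2,\dots$ be i.i.d.\ from any sub-Gaussian density $p_0$. Draw an admissible $\xi$ independently of the data, fix $\varepsilon>0$, and maximize
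\[
\sum_{i=1}^ne^{\varepsilon\xi(Y_i)}\log(\phi_\sigma*G)(Y_i).
\]
For almost every $\xi$, and conditionally on $\xi$, this estimator satisfies Theorem~\ref{thm:est} with the representation of $p_{\varepsilon\xi}$ as its target and with $B=\operatorname{Cov}[(\psi\,p_{\varepsilon\xi}/p_0)(Y_1)]$. For each $\sigma$, the target converges weakly to the measure $G_\sigma$ of $p_0$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\section{Discussion}

For almost every sub-Gaussian density, finitely many latent classes need not be assumed. They exist at every scale above the tail scale, each has a well-defined lifetime, and maximum likelihood estimates them at the parametric rate.

The statistical results are asymptotic for a fixed density and dimension. We give no bound on the number of atoms or on the sample size at which exact recovery begins, and we expect both to be large near highly symmetric densities. A quantitative version in terms of the variance of the perturbation would be valuable. We also leave open the boundary case $\sigma=\sigma_*$, and the case in which a compact constraint on the centers is active, as it must be for heavy-tailed densities.

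\appendix

\section{Proof of Proposition \ref{prop:kkt}}\label{app:kkt}

Write $p_G=\phi_\sigma*G$, and note that $\int D\,dG=1$ for every $G$.

(a) Let $G$ be a maximizer. Compare it with $(G+t\delta_\theta)/(1+t)$ and let $t\downarrow0$. Monotone convergence gives $D(\theta)\le1$, and then $D=1$ $G$-almost everywhere. Conversely, these conditions force $G(\R^d)=1$, and every probability measure $G'$ satisfies
\[
\int\log\frac{p_{G'}}{p_G}\,dP\le\int\Big(\frac{p_{G'}}{p_G}-1\Big)dP=\int(D-1)\,dG'\le0 .
\]
The cases of equality give the last assertion.

(b) The sub-probability measures are vaguely compact, and $G\mapsto p_G(y)$ is vaguely continuous and bounded. By Fatou's lemma the objective is upper semicontinuous. It is finite at $\delta_0$, so it has a maximizer, necessarily of mass one. By (a), two maximizers have mixture densities that agree on a set of positive Lebesgue measure. These densities are analytic and so agree everywhere, and Fourier transformation identifies the measures.

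(c) Every nonzero $G$ satisfies
\begin{equation}\label{eq:lower}
p_G(y)\ge c\,e^{-|y|^2/(2\sigma^2)-C|y|}.
\end{equation}
If $\sigma>\sigma_*$, then $dP/p_{G_\sigma}$ is a finite measure, and $D_\sigma$ is its convolution with $\phi_\sigma$. This gives the first claims. If $\supp G_\sigma\subset B(0,r)$, then $D_\sigma(\theta)\le1$ implies
\[
P(B(\theta,1))\le C\sup_{B(\theta,1)}p_{G_\sigma}\le Ce^{-(|\theta|-r-1)_+^2/(2\sigma^2)}
\]
for every $\theta$, and hence $\sigma_*\le\sigma$. \qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\subsection{A transversality estimate}

We begin with the classical Chebyshev approximation bound, keeping track of the dimension.

\begin{lemma}\label{lem:cheb}
Let $0<\eta\le1\le R$, and let $f$ be holomorphic with $|f|\le M$ on the complex $\eta$-neighbourhood of $[-R,R]^q$. For each $j$ there is a polynomial $\pi$ of total degree at most $j$, real if $f$ is real on the cube, such that on the cube
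\[
|\partial^\alpha(f-\pi)|\le C_sM\,(CR/\eta)^{q+2s}e^{-c\eta j/R},\qquad|\alpha|\le s.
\]
Here $c$ and $C$ are absolute, and $C_s$ depends only on $s$.
\end{lemma}
\begin{proof}
Rescale the cube to $[-1,1]^q$. Put $\tau=\eta/(2R)$ and $\mathcal E_\tau=\{\cos\omega:|\operatorname{Im}\omega|\le\tau\}$. Then $f$ is holomorphic near $\mathcal E_\tau^q$, so its Chebyshev coefficient of multi-index $\beta$ is at most $2^qMe^{-\tau|\beta|}$. The corresponding Chebyshev polynomial is at most $e^{\tau|\beta|/2}$ on $\mathcal E_{\tau/2}^q$. On that set the terms with $|\beta|>j$ therefore sum to at most $M(C/\tau)^qe^{-\tau j/4}$. Since $\mathcal E_{\tau/2}$ contains the $\tau^2/8$-neighbourhood of $[-1,1]$, Cauchy's estimates finish the proof.
\end{proof}

The next proposition concerns $b$ equations in $a$ unknowns $u$, depending on a parameter $x\in\R^q$. Its point is that $\varepsilon$ is not multiplied by the condition number $1/\rho$.

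\begin{proposition}\label{prop:tube}
For each $\kappa\ge1$ there are $C$ and $R_0$ with the following property. Let $R\ge R_0$ be an integer, let $q,a,b\le R$ be positive integers with $b\le\kappa(b-a)$, and let $e^{-R}\le\rho\le1/4$. Let $F:[-R,R]^{q+a}\to\R^b$ extend holomorphically to the complex $1/R$-neighbourhood of the cube, with $|F|\le e^{R^2}$ there. Let $E$ be the set of $x\in B(0,R-1)\subset\R^q$ for which some $u\in[-R,R]^a$ satisfies
\begin{enumerate}
\item[(i)] $|F(x,u)|\le\rho^5$;
\item[(ii)] $\|\partial_x^2F(\cdot,u)\|\le1/\rho$ on $B(x,1)$;
\item[(iii)] $\partial_xF(x,u)$ has a right inverse of norm at most $1/\rho$.
\end{enumerate}
Then a standard Gaussian vector $X\in\R^q$ satisfies $\Prob(\dist(X,E)\le\varepsilon)\le R^C(\varepsilon+\rho^3)$ for all $\varepsilon>0$.
\end{proposition}

The proof uses three published facts.
\begin{enumerate}
\item[(F1)] The degrees of the irreducible components of the complex zero set of $b$ polynomials of degree at most $\Delta$ sum to at most $\Delta^b$. The Zariski closure of a linear image of an irreducible affine variety is irreducible, with no larger dimension or degree \citep{Heintz}.
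\item[(F2)] The restrictions of the polynomials of degree at most $t$ to an irreducible complex affine variety of dimension $e$ and degree $\delta$ form a space of dimension at most $\delta\binom{t+e}{e}$ \citep{Char}.
\item[(F3)] If $\Pi\ne0$ is a real polynomial of degree at most $t$ on $\R^q$, and $U$ is uniform on a ball of radius $r$, then $\Prob(\dist(U,\{\Pi=0\})\le\varepsilon)\le Cqt\varepsilon/r$ with $C$ absolute \citep[Theorem~1.1, in codimension one]{BL}.
\end{enumerate}

\begin{proof}
Assume that $E$ is nonempty, so that $q\ge b$. Put $\Delta=R^5$. For large $R$, Lemma~\ref{lem:cheb} gives a polynomial map $\widetilde F$ of degree at most $\Delta$ such that $|F-\widetilde F|$ and $\|\partial_xF-\partial_x\widetilde F\|$ are at most $e^{-5R}\le\rho^5$ on the cube.

\emph{Exact solutions.} Let $(x,u)$ satisfy (i)--(iii). Put $T=\partial_xF(x,u)$, with right inverse $T^+$. On $B(x,\rho^3)$ we have $\|\partial_x\widetilde F(\cdot,u)-T\|\le\rho^2+\rho^5\le\rho/2$. Also $|\widetilde F(x,u)|\le2\rho^5\le\rho^4/2$. Hence
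\[
\zeta\mapsto\zeta-\widetilde F(x+T^+\zeta,u)
\]
is a $\frac12$-contraction of $B(0,\rho^4)\subset\R^b$ into itself. Its fixed point gives $\tilde x\in B(x,\rho^3)$ at which $\widetilde F(\tilde x,u)=0$ and $\partial_x\widetilde F(\tilde x,u)$ is onto.

\emph{A hypersurface of low degree.} Put $\ell=b-a$. Each such $(\tilde x,u)$ is a smooth point of the complex variety $\{\widetilde F=0\}$, on a component of dimension $q-\ell$. By (F1), all the points $\tilde x$ lie in a union of irreducible subvarieties of $\mathbb C^q$ of dimension at most $q-\ell$ and total degree at most $\Delta^b$. By (F2), vanishing on this union imposes at most $\Delta^b\binom{t+q-\ell}{q-\ell}$ linear conditions on a polynomial of degree at most $t$. For $t=\lceil q\Delta^\kappa\rceil$,
\[
\binom{t+q}{q}\Big/\binom{t+q-\ell}{q-\ell}=\prod_{i=q-\ell+1}^q\Big(1+\frac ti\Big)>\Delta^{\kappa\ell}\ge\Delta^b .
\]
So a nonzero polynomial $\Pi$ of degree at most $t$ vanishes at every $\tilde x$. Taking its real or imaginary part, we may assume that it is real. Thus $E$ lies within distance $\rho^3$ of $\{\Pi=0\}$.

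\emph{The tube.} The law of $X$ is a mixture of uniform laws on balls $B(0,r)$, with $r^2\sim\chi^2_{q+2}$, and $\mathbb E[1/r]\le1$. By (F3), the probability in question is at most $Cqt(\varepsilon+\rho^3)$.
\end{proof}

\subsection{An overdetermined system}

A compact analytic set of dimension zero is finite. Also $S_\sigma$ cannot have dimension $d$, since $D_\sigma$ is analytic and not constant. We must therefore exclude the dimensions $m\in\{1,\dots,d-1\}$. Fix such an $m$, and one of the finitely many splittings of the coordinates as $t=(t',t'')\in\R^m\times\R^{d-m}$. For a large integer $L$, put
\[
N=\lfloor L^{3/2}\rfloor,\quad k=\lfloor L^{m+1/4}\rfloor,\quad R=L^{5d},\quad\rho=e^{-L^{7/4}},\quad Q_L=[-L,L]^d .
\]
Fix $\chi\in C_c^\infty((-2,2)^d)$ equal to one on $[-1,1]^d$, and put $\chi_L=\chi(\cdot/L)$. Let
\[
V=\{\chi_L\pi:\ \pi\text{ a real polynomial of degree at most }L^4\}\subset\CM,\qquad q=\dim V\asymp L^{4d}.
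\]
Identify $V$ with $\R^q$ through an $\CM$-orthonormal basis, and write $\xi=X+\xi'$ as in \eqref{eq:split}.

The unknown $u$ consists of pairs $(c_j,t_j)\in\R\times\R^d$ for $j\le k$, a point $\theta_0\in\R^d$, a number $v$, and vectors $g_\alpha\in\R^{d-m}$ for $\alpha\in\mathbb N_0^m$ with $1\le|\alpha|\le N-1$. Define
\[
Z_u(y)=\sum_{j\le k}e^{c_j+t_j\cdot y},\qquad
\Gamma_u(t)=\Big(t',\ t''+\sum_\alpha L^{|\alpha|}g_\alpha\,(t')^\alpha\Big),
\]
and
\begin{equation}\label{eq:H}
H_{u,\iota}(y)=[t^\iota]\exp\Big(\Gamma_u(t)\cdot(y-\theta_0)-\frac v2\,\Gamma_u(t)\cdot\Gamma_u(t)\Big).
\end{equation}
This is a polynomial in $(u,y)$, of degree at most $|\iota|$ in $y$. Let $I$ be the set of multi-indices $\iota=(\iota',\iota'')$ with $|\iota|\le N$ and $|\iota''|\le1$. For $x\in V$ put
\begin{equation}\label{eq:F}
F_\iota(x,u)=\int_{Q_L}H_{u,\iota}(y)\,\frac{e^{\xi'(y)+x(y)}}{Z_u(y)}\,p_0(y)\,dy-\mathbf 1\{\iota=0\},\qquad\iota\in I .
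\end{equation}

The numbers of equations and of unknowns are
\[
b=\tbinom{N+m}{m}+(d-m)\tbinom{N-1+m}{m},\qquad
a=(d+1)(k+1)+(d-m)\Big[\tbinom{N-1+m}{m}-1\Big].
\]
Since $m\ge1$, we have $k=o(N^m)$. For large $L$, therefore, $b-a\ge\frac12\binom{N+m}{m}\ge b/(2d)$, and $q,a,b\le R$.

Suppose that $\|\xi'\|_\X\le R$. Let $(x,u)$ lie in the complex $1/R$-neighbourhood of $[-R,R]^{q+a}$, and let $y\in Q_L$. Then $|\xi'(y)+x(y)|\le CL\sqrt q\,R$. The exponents in $Z_u(y)$ have imaginary part at most one in absolute value, so $\operatorname{Re}Z_u(y)\ge e^{-CLR}$. On the polydisc of radius $R^{-3}$ we have $|\Gamma_u(t)|\le1/R$, so Cauchy's estimates give $|H_{u,\iota}(y)|\le CR^{3N}$. Thus, for large $L$, the map $F$ is holomorphic on this neighbourhood and $|F|\le e^{R^2}$.

Let $E=E(\xi')$ be the set defined in Proposition~\ref{prop:tube} for this $F$, and consider the event
\[
\mathcal B_L=\big\{\|\xi'\|_\X\le R,\ \dist(X,E)\le e^{-L/2}\big\}.
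\]
It is closed in $(X,\xi')$, since $x$ and $u$ range over compact sets. Conditioning on $\xi'$ and taking $\kappa=2d$ gives $\Prob(\mathcal B_L)\le R^C(e^{-L/2}+\rho^3)$, which is summable in $L$. So is $\Prob(\|X\|_\CM>q)\le1/q$. If $\|X\|_\CM\le q$, then $\|\xi'\|_\X\le\|\xi\|_\X+Cq$, which is at most $R$ for large $L$. By the Borel--Cantelli lemma, almost surely, for every $m$ and every splitting of the coordinates,
\begin{equation}\label{eq:good}
\|X\|_\CM\le q\quad\text{and}\quad\dist(X,E)>e^{-L/2}\qquad\text{for all large }L.
\end{equation}
This event does not refer to any particular scale.

\subsection{An infinite contact set contradicts \eqref{eq:good}}

Fix a realization of $\xi$ satisfying \eqref{eq:good}, and suppose that $S=S_\sigma$ has dimension $m\ge1$ for some $\sigma>\sigma_*$. From now on, constants may depend on $\xi$ and $\sigma$ but not on $L$, and $L$ is large. Put $dP=e^\xi p_0\,dy$, and let $G$ be $G_\sigma$ multiplied by $P(\R^d)$. The certificate $D=D_\sigma$ is unchanged.

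Choose $\theta_0$ on an $m$-dimensional analytic submanifold contained in $S$. Put $v=\sigma^2$ and $T=(S-\theta_0)/v$. For some splitting of the coordinates, $T$ contains a graph $t''=\gamma(t')$, where $\gamma=\sum_\alpha\gamma_\alpha(t')^\alpha$ is analytic near zero and $\gamma(0)=0$. The identity
\[
\phi_\sigma(y-\theta_0-vt)=\phi_\sigma(y-\theta_0)\,e^{t\cdot(y-\theta_0)-v\,t\cdot t/2}
\]
shows that
\[
Z(y):=\frac{(\phi_\sigma*G)(y)}{\phi_\sigma(y-\theta_0)}=\int_Te^{t\cdot y}\,d\mu(t)
\]
for a nonzero finite measure $\mu$ on $T$. With $d\nu=dP/Z$, it also shows that
\begin{equation}\label{eq:Dnu}
D(\theta_0+vt)=\int e^{t\cdot(y-\theta_0)-v\,t\cdot t/2}\,d\nu(y).
\end{equation}
The measure $\nu$ is nonzero, and its density is at most $Ce^{C|y|}p_0(y)$.

\paragraph{Step 1: replacing $\mu$ by $k$ atoms.}
By the uniformization theorem \citep[Theorem~0.1]{BM}, a compact subanalytic set of dimension $m$ is the image of a compact real analytic manifold of dimension $m$ under an analytic map. Hence $T$ is a finite union of sets $\Psi_i([-1,1]^m)$, with each $\Psi_i$ analytic near the cube. Write $\mu$ as the sum of the images of finite measures $\mu_i$ on these cubes. By Carath\'eodory's theorem, we can replace each $\mu_i$ by a positive measure with at most $\binom{j+m}{m}$ atoms and the same moments up to order $j$. Let $\widetilde Z$ be the resulting version of $Z$.

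For complex $y$ with $\max_i|y_i|\le3L$, the function $e^{\Psi_i(\cdot)\cdot y}$ is bounded by $e^{CL}$ on a fixed complex neighbourhood of $[-1,1]^m$. Lemma~\ref{lem:cheb} and the matching of moments give $|\widetilde Z(y)-Z(y)|\le e^{CL-cj}$.

Fix $\eta\le1$ so small that $|t\cdot\operatorname{Im}y|\le1$ whenever $t\in T$ and $y$ lies in the complex $\eta$-neighbourhood $U_L$ of $Q_{2L}$. Then $\operatorname{Re}Z\ge e^{-CL}$ on $U_L$. Taking $j$ to be a large constant multiple of $L$ gives $|\widetilde Z/Z-1|\le e^{-3L}$ on $U_L$, with $O(L^m)\le k$ atoms. Add atoms of weight zero until there are exactly $k$, and raise every weight below $e^{-L^2}$ to $e^{-L^2}$. This changes $\widetilde Z$ by at most $ke^{CL-L^2}$ on $U_L$.

Let the $c_j$ and $t_j$ be the resulting log-weights and locations, and put $g_\alpha=L^{-|\alpha|}\gamma_\alpha$. Together with $\theta_0$ and $v$, these define a point $u\in[-R,R]^a$. The function
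\[
h=\log(Z_u/Z)
\]
is holomorphic on $U_L$, real on $Q_{2L}$, and bounded by $e^{-L}$.

\paragraph{Step 2: absorbing the error into the field.}
By Lemma~\ref{lem:cheb} there is a real polynomial $\pi$ of degree at most $L^4$ with $\|\pi-h\|_{C^s(Q_{2L})}\le e^{-L^2}$, where $s$ is as in Definition~\ref{def:field}. Cauchy's estimates give $\|h\|_{C^s(Q_{2L})}\le Ce^{-L}$. By admissibility,
\[
\|\chi_L\pi\|_\CM\le CL^{d/2}e^{-L}\le e^{-L/2}.
\]
Put $x=X+\chi_L\pi$, so that $\|x\|_\CM\le q+1\le R-1$. On $Q_L$,
\begin{equation}\label{eq:absorb}
\frac{e^{\xi'+x}}{Z_u}\,p_0\,dy=e^{\pi-h}\,d\nu,\qquad|\pi-h|\le e^{-L^2}.
\end{equation}
We now verify (i)--(iii) of Proposition~\ref{prop:tube} at $(x,u)$. This will give $x\in E$, contrary to \eqref{eq:good}.

\paragraph{Step 3: conditions (i) and (ii).}
We have $\Gamma_u(t)=(t',t''+\gamma_{<N}(t'))$, where $\gamma_{<N}$ is the Taylor polynomial of $\gamma$ of degree $N-1$. Its inverse is $(t',t''-\gamma_{<N}(t'))$. Both maps are bounded on a fixed complex polydisc, uniformly in $N$. Cauchy's estimates applied to \eqref{eq:H} give
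\begin{equation}\label{eq:Hbound}
|H_{u,\iota}(y)|\le C^Ne^{C|y|},\qquad\iota\in I,\ y\in\mathbb C^d .
\end{equation}

The function $1-D(\theta_0+vt)$ is nonnegative and vanishes on the graph of $\gamma$, so its gradient vanishes there too. Near zero it is therefore a quadratic form in $t''-\gamma(t')$ with analytic coefficients. Composition with $\Gamma_u$ turns $t''-\gamma(t')$ into $t''+O(|t'|^N)$. Every monomial of $1-D(\theta_0+v\Gamma_u(t))$ thus has degree at least two in $t''$, or total degree greater than $N$. By \eqref{eq:Dnu},
\[
\int H_{u,\iota}\,d\nu=\mathbf 1\{\iota=0\},\qquad\iota\in I .
\]
Combining this with \eqref{eq:absorb}, \eqref{eq:Hbound} and the sub-Gaussian tail of $p_0$, we obtain
\[
|F_\iota(x,u)|\le2e^{-L^2}\int_{Q_L}|H_{u,\iota}|\,d\nu+\int_{Q_L^c}|H_{u,\iota}|\,d\nu\le C^Ne^{-cL^2}.
\]
Since $N\le L^{3/2}$ and $b\le R$, condition (i) follows. Elements of the unit ball of $V$ are bounded by $CL$ on $Q_L$. Differentiating \eqref{eq:F} twice therefore gives $\|\partial_x^2F(\cdot,u)\|\le C^Ne^{CL}\le1/\rho$ on $B(x,1)$, which is (ii).

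\paragraph{Step 4: condition (iii).}
Let $\lambda\in\R^I$ be a unit vector, and put $H_\lambda=\sum_\iota\lambda_\iota H_{u,\iota}$. We first bound this polynomial from below. Let $\omega(t)=e^{-t\cdot\theta_0-v\,t\cdot t/2}$, and for a power series $f$ define
\[
\Lambda(f)=\sum_{\iota\in I}\lambda_\iota\,[t^\iota]\big((\omega f)\circ\Gamma_u\big).
\]
Since $\Gamma_u(0)=0$, we can write $\Lambda(f)=\sum_{|\beta|\le N}r_\beta\,[t^\beta]f$ for some real numbers $r_\beta$. Taking $f(t)=e^{t\cdot y}$ shows that $H_\lambda(y)=\sum_\beta r_\beta\,y^\beta/\beta!$. Now take
\[
f=\frac1\omega\cdot\Big[\Big(\sum_{\iota\in I}\lambda_\iota t^\iota\Big)\circ\Gamma_u^{-1}\Big].
\]
Then $\Lambda(f)=1$. This $f$ is bounded by $C^N$ on a fixed polydisc, so its Taylor coefficients of order at most $N$ are bounded by $C^N$. Hence $\max_\beta|r_\beta|\ge C^{-N}$, and some coefficient of $H_\lambda$ has absolute value at least $N^{-CN}$.

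The Remez inequality of \citet{BG} states that, for a ball $B\subset\R^d$, a measurable set $A\subset B$ of positive measure, and a polynomial $H$ of degree at most $N$,
\[
\sup_B|H|\le\big(4d\operatorname{Leb}(B)/\operatorname{Leb}(A)\big)^N\sup_A|H| .
\]
Fix a centered ball $B$ and a set $A_0\subset B$ of positive measure on which the density of $\nu$ is bounded below by a positive constant. Let $A$ be the subset of $A_0$ on which $H_\lambda^2$ is at most twice its Lebesgue average over $A_0$. It has at least half the measure of $A_0$. The coefficients of $H_\lambda$ are at most $C^N\sup_B|H_\lambda|$, so the Remez inequality yields
\[
\int_{Q_L}H_\lambda^2\,d\nu\ge N^{-CN}.
\]

Take $\zeta=\chi_LH_\lambda\in V$. By \eqref{eq:Hbound}, Cauchy's estimates and admissibility, $\|\zeta\|_\CM\le C^Ne^{CL}$. By \eqref{eq:absorb},
\[
\lambda\cdot\partial_xF(x,u)[\zeta]=\int_{Q_L}H_\lambda^2\,e^{\pi-h}\,d\nu\ge N^{-CN}\|\zeta\|_\CM\ge\rho\,\|\zeta\|_\CM ,
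\]
because $N\log N=o(L^{7/4})$. The constants do not depend on $\lambda$. The adjoint of $\partial_xF(x,u)$ is therefore bounded below by $\rho$, which is (iii).

Thus $x\in E$ and $\dist(X,E)\le e^{-L/2}$ for all large $L$. This contradicts \eqref{eq:good} and proves Theorem~\ref{thm:finite}. \qed

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}

Once the contact sets are finite, ordinary transversality suffices.

\begin{lemma}\label{lem:sard}
Let $\mathcal M$ be a finite-dimensional smooth manifold, and let $\Upsilon:\mathcal M\times\R^d\to\R^b$ be smooth. Suppose that $\Upsilon$ and each of its derivatives in $u\in\mathcal M$ are bounded by $Ce^{C|y|}$, locally uniformly in $u$. Suppose also that for each $u$ the components of $\Upsilon(u,\cdot)$ are linearly independent analytic functions. Then each fixed vector in $\R^b$ is almost surely a regular value of $u\mapsto\int\Upsilon(u,y)e^{\xi(y)}p_0(y)\,dy$. If $\dim\mathcal M<b$, that vector is almost surely not attained.
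\end{lemma}
\begin{proof}
Choose $r$ with $\int_{Q_r}p_0>0$, and let $V_i=\{\chi_r\pi:\deg\pi\le i\}$. If $\lambda\cdot\Upsilon(u,\cdot)$ is orthogonal in $L^2(e^\xi p_0)$ to every $V_i$, then it vanishes on a set of positive Lebesgue measure, and so $\lambda=0$. Hence, at every $(\xi,u)$, the derivative of the integral with respect to the field is onto when restricted to some $V_i$.

Fix $i$, write $\xi=X+\xi'$ with $X\in V_i$, and condition on $\xi'$. Within the open subset of $V_i\times\mathcal M$ where the derivative along $V_i$ is onto, the solutions $(x,u)$ form a manifold. By Sard's theorem, almost every $x$ is a regular value of the projection of this manifold to $V_i$. For such $x$, the derivative in $u$ is onto at all these solutions. The exceptional set of fields is a countable union of closed sets, so Fubini's theorem applies. Now take the union over $i$.
\end{proof}

We work with $dP=e^\xi p_0\,dy$. This multiplies all weights by one constant and does not affect (R1)--(R3). For each $K\ge1$ we apply Lemma~\ref{lem:sard} to the systems below. In each, the unknowns include $\sigma>0$, positive weights $w_1,\dots,w_K$, and distinct points $\theta_1,\dots,\theta_J$. Any further weights are fixed at zero. The independence hypothesis holds because, for distinct $\theta_j$, the functions $\partial^\alpha\phi_\sigma(\cdot-\theta_j)$ indexed by $(j,\alpha)$ are linearly independent.

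Take $J=K+2$. The system $\Phi=0$ has $(d+1)J$ equations and $(d+1)J-1$ unknowns, so almost surely it has no solution. With Theorem~\ref{thm:finite}, this proves (R2).

Take $J=K+1$. The system $\Phi=0$ is square, so almost surely its Jacobian is invertible at every solution. This proves (R3).

Finally, suppose that $\nabla^2D(\theta_j)$ has a unit null vector $e$ at a contact point. Since $\theta_j$ is a maximum, the third derivative along $e$ vanishes as well. We thus have a solution of
\[
\Phi=0,\qquad\nabla^2D(\theta_j)\,e=0,\qquad\partial_e^3D(\theta_j)=0,
\]
with $J\in\{K,K+1\}$. There are $(d+1)J+d+1$ equations. Counting $\sigma$ and $e$, there are at most $(d+1)J+d$ unknowns. The operators $1$, $\partial_i$, $\partial_i\partial_e$ ($i\le d$) and $\partial_e^3$ are linearly independent, so Lemma~\ref{lem:sard} applies, and almost surely there is no solution. This proves (R1). Only countably many systems were used. \qed

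\section{Proofs of Theorems \ref{thm:path} and \ref{thm:est} and Corollary \ref{cor:every}}\label{app:local}

Let $P$ have a regular density. We study it together with a sequence of probability measures $P_n$ such that
\begin{equation}\label{eq:conv}
P_n\to P\text{ weakly},\qquad\sup_n\int e^{|y|^2/(2\tau^2)}\,dP_n<\infty\quad\text{for every }\tau>\sigma_* .
\end{equation}
Empirical measures satisfy \eqref{eq:conv} almost surely. By uniform integrability, \eqref{eq:conv} implies that $\int f(u,y)\,dP_n(y)\to\int f(u,y)\,dP(y)$ uniformly for $u$ in a compact metric space, whenever $f$ is jointly continuous and $|f|\le Ce^{|y|^2/(2\tau^2)}$ for some $\tau>\sigma_*$.

Fix $\sigma_0>\sigma_*$, and let $z_0=(w_j,\theta_j)_{j\le J}$ list the contact points at this scale with their weights.

\paragraph{Step 1: reduction to finitely many conditions.}
Consider the certificate of $G_z$ for $(z,\sigma)$ near $(z_0,\sigma_0)$, with nonnegative weights. Its integrand extends continuously by zero to $\theta=\infty$, and by \eqref{eq:lower} it has an envelope of the form above. By (R1), we can choose disjoint small balls $B_j$ centered at the contact points, and a compact neighbourhood $\mathcal U$ of $(z_0,\sigma_0)$, with the following properties. For all $(z,\sigma)\in\mathcal U$, both under $P$ and under $P_n$ with $n$ large:
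\begin{itemize}
\item the $j$th location of $z$ lies in $B_j$, the certificate is strictly concave on each $B_j$, and it is less than one outside these balls;
\item the Gram matrix of the functions $\phi_\sigma(\cdot-\theta_j)$ is nonsingular.
\end{itemize}
By Proposition~\ref{prop:kkt}(a), $G_z$ is then the unique maximizer as soon as
\begin{equation}\label{eq:finitekkt}
\nabla D(\theta_j)=0,\qquad D(\theta_j)\le1,\qquad w_j\,(1-D(\theta_j))=0\qquad(j\le J),
\end{equation}
and its contact set is contained in $\{\theta_1,\dots,\theta_J\}$. Moreover, $\Phi(\cdot;P_n)\to\Phi(\cdot;P)$ in $C^2(\mathcal U)$. Put
\[
\delta_n=\sup_{\mathcal U}|\Phi(\cdot;P_n)-\Phi(\cdot;P)| .
\]

\paragraph{Step 2: the Jacobian.}
Let $\dot z$ be a variation at $z_0$, with $\sigma$ fixed. Let $\dot p$ be the induced variation of $p=\phi_\sigma*G_z$. Let $(\dot a_j,\dot b_j)$ be the induced variation of the $j$th block of $\Phi$. The function $D$ varies by $\dot D(\theta)=-\int\phi_\sigma(y-\theta)\,\dot p/p^2\,dP$, so that
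\[
\dot a_j=\dot D(\theta_j),\qquad\dot b_j=\nabla\dot D(\theta_j)+\nabla^2D(\theta_j)\,\dot\theta_j .
\]
It follows that
\begin{equation}\label{eq:pair}
\sum_j\big(\dot w_j\dot a_j+w_j\,\dot\theta_j\cdot\dot b_j\big)=-\int\Big(\frac{\dot p}p\Big)^2dP+\sum_jw_j\,\dot\theta_j^\top\nabla^2D(\theta_j)\,\dot\theta_j .
\end{equation}
Both terms on the right are nonpositive. Suppose that every $\dot b_j$ and every product $\dot w_j\dot a_j$ vanishes. Then $\dot p=0$ on a set of positive Lebesgue measure, and hence everywhere. This gives $\dot w=0$ by linear independence, and $\dot D=0$. Now $\dot b_j=0$ and (R1) give $\dot\theta_j=0$, even if $w_j=0$. Thus $\partial_z\Phi$ is invertible. The same argument shows that it remains invertible after deleting the variable $w_J$ and the equation $D(\theta_J)=1$.

\paragraph{Step 3: a noncritical scale.}
Suppose that all $w_j>0$. The implicit function theorem solves $\Phi(z,\sigma;P)=0$ by a smooth function $z(\sigma)$ on a compact interval $\mathcal I$ centered at $\sigma_0$. Because $\Phi(\cdot;P_n)$ converges in $C^2$, the same contraction argument gives solutions $z_n(\sigma)$ for $P_n$ on the same interval for large $n$, with $\sup_{\mathcal I}|z_n-z|\le C\delta_n$. These solutions have positive weights and satisfy \eqref{eq:finitekkt}. They are therefore the unique maximizers, and $\mathcal I$ contains no critical scale of $P$ or of $P_n$.

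\paragraph{Step 4: a critical scale.}
Suppose that $w_J=0$. The other weights are positive by (R2). Treat $w=w_J\ge0$ as a parameter, and omit the equation $D(\theta_J)=1$. By Step~2, the remaining equations determine the remaining variables as smooth functions of $(w,\sigma)$ on a small rectangle $[0,\eta]\times\mathcal I$. Along this solution put
\[
g(w,\sigma)=1-D(\theta_J).
\]
We have $g(0,\sigma_0)=0$. Apply \eqref{eq:pair} to the derivative of the solution in $w$. Since $\dot w_J=1$ forces $\dot p\ne0$, we get $\partial_wg(0,\sigma_0)>0$. Also $\partial_\sigma g(0,\sigma_0)\ne0$, for otherwise the derivative of the solution in $\sigma$ would give a null vector of the Jacobian in (R3). Shrink $\eta$ and then $\mathcal I$ so that $\partial_wg\ge c$ and $|\partial_\sigma g|\ge c$ on the rectangle, and $g(\eta,\cdot)>0$ on $\mathcal I$.

The conditions \eqref{eq:finitekkt} now read $w\ge0$, $g\ge0$, $wg=0$. On the side of $\sigma_0$ where $g(0,\sigma)>0$, the solution is $w=0$, and $\theta_J$ is not a contact point. On the other side it is the unique root $w(\sigma)\in(0,\eta)$ of $g(\cdot,\sigma)$, and
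\[
w(\sigma)=\frac{|\partial_\sigma g(0,\sigma_0)|}{\partial_wg(0,\sigma_0)}\,|\sigma-\sigma_0|+O(|\sigma-\sigma_0|^2).
\]
The only critical scale in $\mathcal I$ is $\sigma_0$.

For $P_n$ with $n$ large, the same construction works on the same rectangle. It gives a function $g_n$ that converges to $g$ in $C^1$, and both $g_n$ and the solved variables are uniformly within $C\delta_n$ of their limits. So $g_n(0,\cdot)$ has exactly one zero in $\mathcal I$. This zero is within $C\delta_n$ of $\sigma_0$, and the extra atom is present on the same side of it. Since $\partial_wg\ge c$, we also have $\sup_{\mathcal I}|w_n-w|\le C\sup|g_n-g|$. Thus again $\sup_{\mathcal I}|z_n-z|\le C\delta_n$.

\paragraph{Step 5: large scales.}
A sub-Gaussian measure satisfies \eqref{eq:subg} for all large $\sigma$. Choose $\bar\sigma>\smin$ strictly larger than one such scale. For $\sigma\ge\bar\sigma$ the contact set is then the mean alone. By Step~3, the maximizer for $P_n$ at $\bar\sigma$ is a point mass for large $n$, and $\nabla D=0$ places it at the mean of $P_n$. So $P_n$ satisfies \eqref{eq:subg} at $\bar\sigma$. At every larger scale it satisfies \eqref{eq:subg} strictly for $t\ne0$, and the same point mass is the unique maximizer, with a nondegenerate contact point.

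\paragraph{Step 6: conclusion.}
Cover $[\smin,\bar\sigma]$ by the interiors of finitely many of the intervals $\mathcal I$. Applied to $P$, Steps~3--5 prove Theorem~\ref{thm:path}. Applied to the empirical measures, they prove Theorem~\ref{thm:est}(a). Indeed, the population contact points are uniformly separated and $z_n\to z$ uniformly, so the local matchings of atoms agree on overlaps.

On each $\mathcal U$, the integrands $\psi(y;z,\sigma)$ are bounded by $Ce^{C|y|}$ and are Lipschitz in $(z,\sigma)$ with constant $Ce^{C|y|}$. This function is square integrable, so they form a Donsker class \citep[Example~19.7]{vdV}, and $\delta_n=O_\Prob(n^{-1/2})$. On each $\mathcal I$ we have $W_1(\Ghat,G_\sigma)\le C|z_n-z|\le C\delta_n$. For $\sigma\ge\bar\sigma$, the distance equals the error of the sample mean. This proves (b).

At a noncritical scale, $\widehat z$ is a consistent solution of the square system $\Phi(\cdot,\sigma;P_n)=0$. The Jacobian converges locally uniformly and its limit $A$ at $z$ is invertible. Hence
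\[
\widehat z-z=-\big(A^{-1}+o_\Prob(1)\big)\,\frac1n\sum_{i=1}^n\psi(Y_i;z,\sigma),
\]
and the central limit theorem applies. At a critical scale the same expansion applies to $\Phi=0$ with $w_J=0$, in the unknowns listed in (R3). This proves (c). \qed

\paragraph{Proof of Corollary \ref{cor:every}.}
The field $\varepsilon\xi$ is admissible, so $p_{\varepsilon\xi}$ is almost surely regular. Given $\xi$, the normalized weighted empirical measures satisfy \eqref{eq:conv} almost surely, with limit $p_{\varepsilon\xi}$. The weights are at most $Ce^{C|y|}$, so Step~6 applies to the weighted integrands and gives the stated covariance.

For the last assertion, let $G^\varepsilon$ be the target and let $G'$ be a vague limit along a sequence $\varepsilon\to0$. By Fatou's lemma, optimality and dominated convergence,
\[
\int\log(\phi_\sigma*G')\,p_0\ge\limsup\int\log(\phi_\sigma*G^\varepsilon)\,p_{\varepsilon\xi}\ge\lim\int\log(\phi_\sigma*G_\sigma)\,p_{\varepsilon\xi}=\int\log(\phi_\sigma*G_\sigma)\,p_0 .
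\]
Thus $G'=G_\sigma$. As the limit has mass one, the convergence is weak. \qed

\paragraph{Proof of Remark \ref{rem:baire}.}
Let $O_j$ be the set of $f\in\X$ for which $p_f$ satisfies (R1)--(R3) at all $\sigma\ge\sigma_*+1/j$. If $p_f$ is regular and $f_n\to f$, then the measures with densities $p_{f_n}$ satisfy \eqref{eq:conv}, and Steps~1--5 show that $f_n\in O_j$ for large $n$. The set of regular $f$ is therefore the intersection of the interiors of the $O_j$. It is dense, because for each $f$ it almost surely contains $f+\xi/i$ for every $i\ge1$. \qed

\section{Proof of Proposition \ref{prop:nonmono}}\label{app:nonmono}

Fix a unit vector $e$, and place \emph{sites} at $y_i=ie$ for $i\in\{0,3,6,7\}$. For large $\Lambda$, let $p_0$ be uniform on each ball $B_i=B(y_i,1/\Lambda)$, with masses proportional to
\[
1,\qquad e^{-40\Lambda},\qquad e^{-130\Lambda},\qquad e^{-130\Lambda}.
\]
Let $P$ have density $p_f$ with $\|f\|_\X\le1$. The masses $m_i=P(B_i)$ agree with these numbers up to absolute constant factors, and all the estimates below are uniform in $f$. Take $\beta=1/(2\sigma^2)\in\{4\Lambda,5\Lambda\}$, and put
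\[
Z(y)=\int e^{-\beta|y-\theta|^2}dG_\sigma(\theta),\qquad d\nu=dP/Z,\qquad\text{so that}\quad D_\sigma(\theta)=\int e^{-\beta|y-\theta|^2}d\nu(y).
\]

From $D_\sigma(y_i)\le1$ we get $\nu(B_i)\le2$. Every contact point therefore lies within $C\Lambda^{-1/2}$ of a site with $\nu(B_i)\ge1/2$. For $\theta$ in this neighbourhood, the probability measure proportional to $e^{-\beta|y-\theta|^2}d\nu$ puts all but $e^{-c\Lambda}$ of its mass on $B_i$. Its covariance $\Sigma$ is $O(\Lambda^{-2})$, so $\nabla^2\log D_\sigma=-2\beta I_d+4\beta^2\Sigma$ is negative definite there. Each site thus carries at most one atom $\theta_i$. Call the site \emph{active} if it carries one. The weight of that atom satisfies
\[
w_i=w_iD_\sigma(\theta_i)\le2\int_{B_i}\frac{w_ie^{-\beta|y-\theta_i|^2}}{Z(y)}\,dP(y)\le2m_i .
\]
Since $|\nabla\log Z|=O(\Lambda)$ on the balls, $\nu(B_i)\asymp m_i/Z(y_i)$. Hence $Z(y_i)\ge cm_i$ at every site, and $Z(y_i)\le Cm_i$ at active sites. Finally,
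\[
Z(y_i)=\sum_{j\text{ active}}w_j\,e^{-\beta(i-j)^2+o(\Lambda)} .
\]
These facts determine the active sites. We suppress factors $e^{o(\Lambda)}$. At both scales, site $0$ is active with weight close to one.

Let $\beta=5\Lambda$. The other sites contribute at most $e^{-45\Lambda}$ to $Z(y_3)$, so site $3$ is active with weight $e^{-40\Lambda}$. It contributes $e^{-85\Lambda}$ to $Z(y_6)$ and $e^{-120\Lambda}$ to $Z(y_7)$. Both exceed $e^{-130\Lambda}$, so sites $6$ and $7$ are inactive. There are two atoms.

Let $\beta=4\Lambda$, which is the larger scale. Site $0$ contributes $e^{-36\Lambda}$ to $Z(y_3)$, so site $3$ is inactive. Site $0$ contributes at most $e^{-144\Lambda}$ to $Z(y_6)$ and $Z(y_7)$, and sites $6$ and $7$ contribute at most $e^{-134\Lambda}$ to each other. Both must therefore be active. There are three atoms.

By Remark~\ref{rem:baire}, some $p_f$ with $\|f\|_\X\le1$ is regular. \qed

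\end{document}
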